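\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\title{Consistent Path Systems Have Worst-Case Stretch $(1-o(1))\sqrt{2n/3}$:\\
A Feasible Cost Set Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A path system is consistent if it is closed under taking subpaths. Unique shortest paths are consistent, but a consistent system need not consist of shortest paths in any metric. Cizma and Linial measured this failure by the least stretch $\Delta(\mathcal P)$ that a metric can give the system, which raises the problem of how large $\Delta(\mathcal P)$ can be on $n$ points. We determine the answer, including its leading constant. Every consistent system satisfies $\Delta(\mathcal P)\le\sqrt{2n/3}$, and explicit systems reach $\sqrt{2n/3}-O(n^{1/3})$. The formulation follows the feasible-set approach to inverse reinforcement learning from imperfect demonstrators. Each path is a demonstrator with a declared suboptimality level, and costs built from the aggregate occupancy of the demonstrators show that their feasible sets intersect. The method also gives a Kraft-type condition for heterogeneous levels, again with the best possible constant. For directed systems, we show that the worst-case stretch is $\Theta(n)$.
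\end{abstract}

\section{Introduction}\label{sec:1}

Shortest paths obey Bellman's principle of optimality: every piece of an optimal route is optimal. When shortest paths are unique, two routes that pass through the same two vertices must therefore agree between them. Routes with this property are called \emph{consistent}. In many applications the routes are given and the edge costs are not. A network operator looks for link weights that explain a prescribed routing~\citep{wang2001,benameur2003}, and inverse reinforcement learning (IRL) looks for a cost that explains observed behavior~\citep{ng2000}. Consistency can be checked without knowing any cost, so it is natural to ask how much optimality it implies.

It does not imply exact optimality~\citep{cizma2022}. \citet{cizma2026} therefore call a system $\mathcal P$ \emph{$\alpha$-metric} if, in some metric, each of its paths is at most $\alpha$ times as long as the distance between its endpoints. They write $\Delta(\mathcal P)$ for the infimum of such $\alpha$. Unit weights show that $\Delta(\mathcal P)<n$ on $n$ points, and they construct systems with $\Delta(\mathcal P)\ge n^{1/2-o(1)}$. The basic extremal problem is to determine
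\[
\Delta(n):=\max\{\Delta(\mathcal P)\mid \mathcal P\text{ is a consistent path system on $n$ points}\}.
\]

We phrase this problem in the framework of \citet{kim2026} for IRL without an optimal demonstrator. There, each demonstrator declares a suboptimality level, the declaration imposes linear constraints on the reward, and the resulting feasible sets are intersected. Their analysis passes to mixtures of demonstrators, and they use the aggregate occupancy to penalize behavior that the demonstrators do not cover. We regard each path as a demonstrator whose level is its permitted stretch. If the joint feasible set is empty, some mixture of demonstrators is dominated, edge by edge, by a mixture of detours. From the occupancy of that mixture we build two costs. The demonstrators are cheap on average under both, while no detour can be cheap under both.

This gives $\Delta(n)\le\sqrt{2n/3}$ for every $n\ge2$. The equality cases of the argument lead to a matching construction, and hence
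\[
\Delta(n)=\bigl(1-O(n^{-1/6})\bigr)\sqrt{2n/3}.
\]
We also allow each path its own level, and obtain a sharp sufficient condition for feasibility that does not involve the size of the graph. Finally, we show that symmetry is essential: for directed systems, the trivial linear bound has the correct order.

\paragraph{Related work.}
The closest work is \citep{cizma2026}. Besides the bounds quoted above, we recall, but could not confirm, a revised version of that preprint with an $O(\sqrt n)$ upper bound and a lower bound matching it up to a polylogarithmic factor. We therefore claim no priority for the order of the upper bound. Our results go beyond that statement as well, since the lower bound has no logarithmic loss and the two leading constants agree. Linear programming duality is the standard source of obstructions to realizing routes as shortest paths~\citep{wang2001,bodwin2019,cizma2022}. Our second-moment estimate is a weighted relative of the branching-event count of \citet{coppersmith2006}. Appendix~\ref{app:related} gives further context.

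\paragraph{Organization of the paper.}
Section~\ref{sec:2} fixes definitions. Section~\ref{sec:3:1} develops the feasible cost set and states the upper bound. Section~\ref{sec:3:2} treats heterogeneous levels, and Section~\ref{sec:4} presents the extremal examples. All longer proofs appear in the appendices.

\section{Preliminaries}\label{sec:2}

We write $[K]=\{1,\dots,K\}$. Let $G=(V,E)$ be a finite simple graph with $n=|V|\ge2$. Graphs are undirected except in Section~\ref{sec:4:2} and Appendix~\ref{app:directed}. Paths are simple and are regarded as subgraphs, and $P[x,y]$ is the subpath of $P$ between $x$ and $y$. For a function $w$ on the edges, let $w(P):=\sum_{e\in P}w(e)$. If $w$ is positive, $\dist_w$ denotes the shortest-path distance.

\subsection{Consistent families and path systems}

Let $P_1,\dots,P_K$ be paths in $G$, where $P_k$ has endpoints $u_k\ne v_k$. We call them \emph{demonstrations}. The family is \emph{consistent} if
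\begin{equation}\label{eq:consistent}
P_j[x,y]=P_k[x,y]\quad\text{whenever $x\neq y$ both lie on $P_j$ and on $P_k$.}
\end{equation}
In particular, $P_j\cap P_k$ is empty or connected.

A \emph{consistent path system} on $V$ assigns one path in the complete graph to each pair of vertices and is closed under subpaths. Such a system satisfies~\eqref{eq:consistent}. Conversely, every consistent family extends to a consistent path system, which we call its \emph{completion}. Assign $P_k[x,y]$ to $\{x,y\}$ if some $P_k$ contains both vertices, and assign the edge $xy$ otherwise. This is well defined by~\eqref{eq:consistent}, and it is closed under subpaths.

\subsection{Metric approximation}

For a consistent family $\mathcal P$, define
\begin{equation}\label{eq:delta}
\Delta(\mathcal P):=\inf\bigl\{\alpha\ge1\bigm|\exists\,w\in\mathbb R^E_{>0}:\ w(P_k)\le\alpha\dist_w(u_k,v_k)\ \ \forall k\in[K]\bigr\}.
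\end{equation}
For a path system in the complete graph, this is the parameter of~\citep{cizma2026}. Indeed, a metric is a cost $w$ with $\dist_w=w$. Conversely, if $w$ satisfies the inequalities in~\eqref{eq:delta}, then so does the metric $\rho=\dist_w$, because $\rho\le w$ on every edge. Passing to the completion only adds constraints, so it cannot decrease $\Delta$.

\section{Path systems as multiple suboptimal demonstrators}\label{sec:3}

\subsection{Feasible cost set and the upper bound}\label{sec:3:1}

\paragraph{Feasible cost set.}
A \emph{dataset} $\mathcal D=\{(P_k,\alpha_k)\}_{k=1}^K$ is a consistent family together with declared levels $\alpha_k\ge1$. The following is a multiplicative version of the feasible reward set of~\citep{kim2026}.

\begin{definition}[Feasible cost set]
\[
\mathcal W(\mathcal D):=\bigcap_{k=1}^K\bigl\{w\in\mathbb R^E_{>0}\bigm| w(P_k)\le\alpha_k\dist_w(u_k,v_k)\bigr\}.
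\]
\end{definition}

A \emph{detour} for demonstrator $k$ is a path $Q\ne P_k$ in $G$ with endpoints $u_k$ and $v_k$. An empty feasible set is always explained by a mixture of demonstrators and their detours.

\begin{proposition}\label{prop:certificate}
The set $\mathcal W(\mathcal D)$ is empty if and only if there is a random pair $(k,Q)$, with $Q$ a detour for demonstrator $k$, such that
\begin{equation}\label{eq:domination}
f(e):=\Pr[e\in P_k]\ \ge\ g(e):=\mathbb E\bigl[\alpha_k\mathbf 1\{e\in Q\}\bigr]\qquad\forall e\in E,
\end{equation}
with strict inequality for at least one edge.
\end{proposition}

See Appendix~\ref{app:certificate} for the proof. We call such a random pair a \emph{certificate}. When all levels equal $\alpha$, it describes a traffic pattern that can be rerouted so that the load on every edge falls by a factor of at least $\alpha$.

\paragraph{A cost from the aggregate occupancy.}
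Fix any distribution of the index $k$. In addition to the edge occupancy $f(e)=\Pr[e\in P_k]$, define
\[
p_v:=\Pr[v\in P_k],\qquad t_v:=\Pr\bigl[v\in\{u_k,v_k\}\bigr].
\]
A path has two edges at each interior vertex and one at each endpoint, so
\begin{equation}\label{eq:flow}
\sum_{e\ni v}f(e)=2p_v-t_v,\qquad \sum_{v}t_v=2.
\end{equation}
The \emph{overlap cost} of an edge is
\begin{equation}\label{eq:h}
h(xy):=\frac{p_x+p_y}{2}-f(xy)\ \ge 0.
\end{equation}
It charges an edge for the demonstrators that visit its endpoints without using it.

\begin{lemma}\label{lem:overlap}
For a consistent family and any distribution of $k$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_e f(e)h(e)\le1-\frac12\sum_v p_vt_v$.
\item[(b)] Let $Q$ be a detour with endpoints $u,v$, and let $\kappa(Q):=\sum_{x\in V(Q)}p_x-\sum_{e\in E(Q)}f(e)$. Then
\[
\kappa(Q)\ge p_u+p_v,\qquad \kappa(Q)\ge\max_{x\in V(Q)}p_x,\qquad h(Q)\ge\tfrac12\kappa(Q).
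\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:overlap}. By part (a), the average demonstration has overlap cost below one, however many edges it contains. By part (b), a detour can be cheap only if all of its vertices are rarely visited.

\paragraph{The upper bound.}
To penalize rarely visited vertices, we use a second cost $r(xy):=1/p_x+1/p_y$. The average demonstration has $r$-cost below $2n$, and every detour in a certificate satisfies $h(Q)\,r(Q)\ge3$. These facts give the main bound.

\begin{theorem}\label{thm:upper}
Let $\mathcal D$ be a dataset on $n\ge2$ vertices with $\alpha_k=\sqrt{2n/3}$ for every $k$. Then $\mathcal W(\mathcal D)\ne\emptyset$. In particular, every consistent path system on $n$ points is $\sqrt{2n/3}$-metric.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}[Finding the cost]
As in~\citep{kim2026}, value functions give a compact linear description of the feasible set. Introduce $\phi_k\in\mathbb R^V$ for each $k$, and require
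\[
w\ge\mathbf 1,\qquad |\phi_k(x)-\phi_k(y)|\le w(xy)\quad\forall xy\in E,\qquad w(P_k)\le\alpha_k\bigl(\phi_k(u_k)-\phi_k(v_k)\bigr).
\]
For rational levels, a feasible cost can thus be found in polynomial time whenever one exists. Efficient computation of $\Delta(\mathcal P)$ is already established in~\citep{cizma2026}.
\end{remark}

\subsection{Heterogeneous suboptimality levels}\label{sec:3:2}

Some routes may need a smaller stretch than others. Let $U:=\bigcup_k\{u_k,v_k\}$ be the set of \emph{terminals}. For $v\in U$, let
\[
a_v:=\min\bigl\{\alpha_k\bigm| v\in\{u_k,v_k\}\bigr\}
\]
be the strictest level declared at $v$.

\begin{theorem}\label{thm:kraft}
If a dataset satisfies
\begin{equation}\label{eq:kraft}
\sum_{v\in U}\frac1{(1+a_v)^2}<1,
\end{equation}
then $\mathcal W(\mathcal D)\neq\emptyset$. In particular, every consistent family of $K$ paths satisfies
\[
\Delta(\mathcal P)\le\max\bigl\{1,\sqrt{|U|}-1\bigr\}\le\max\bigl\{1,\sqrt{2K}-1\bigr\}.
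\]
\end{theorem}

The proof is in Appendix~\ref{app:kraft}. The condition depends on neither the size of the graph nor the lengths of the demonstrations. It also permits priorities. Number the vertices of a consistent path system by $1,\dots,n$ in any order. Since $\sum_{i\ge1}(1+i)^{-2}<1$, a single metric gives the path between $i$ and $j$ stretch at most $\max\{i,j\}$, for all pairs simultaneously. Any other convergent series can be used in the same way, which gives, for example, stretch $O(\sqrt j\log j)$ for all pairs $i<j$.

\section{Extremal examples}\label{sec:4}

\subsection{Grids with long routes between nearby vertices}\label{sec:4:1}

\paragraph{Setting.}
The inequalities behind Theorem~\ref{thm:upper} are nearly tight when almost every two demonstrations intersect and each detour is a two-edge path $u,x,v$ with $p_x=2p_u=2p_v$. This suggests a construction. Take $N$ long paths, called \emph{lines}, such that almost every two cross once. Place a private vertex between consecutive crossings on each line, for about $3N^2/2$ vertices in total.

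At each crossing, split the four incident edges into two detours that turn from one line to the other. The prescribed route between the endpoints of a detour runs along the whole of a third line, its \emph{host}. There are about $N^2$ detours, so each line hosts about $N$ routes, while no edge carries more than one detour. The stretch is then about $N\approx\sqrt{2n/3}$. The remaining task is to choose hosts without violating consistency, and we do this with difference sets.

\paragraph{Results.}

\begin{theorem}\label{thm:lower}
For all integers $m\ge2$ and $q\ge1$, put $b:=(2m^2+1)(m-1)^2$. There is a consistent family $\mathcal P$ with
\[
n=b(3q^2+2q),\qquad |U|=2bq(q+1),\qquad K=2bq^2,\qquad \Delta(\mathcal P)\ge2q(m-1)^2.
\]
Consequently, for every $n\ge 2$,
\[
\sqrt{2n/3}-O(n^{1/3})\ \le\ \Delta(n)\ \le\ \sqrt{2n/3}.
\]
Moreover, the right-hand side of~\eqref{eq:kraft} cannot be replaced by any constant larger than $1$.
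\end{theorem}

The construction and its verification are in Appendix~\ref{app:lower}.

\subsection{Directed path systems}\label{sec:4:2}

\paragraph{Setting.}
A family of directed paths is consistent if $P_j[x,y]=P_k[x,y]$ whenever $x$ precedes $y$ on both paths. Path systems, completions and $\Delta$ are defined as before, using ordered pairs and a separate cost for each arc. Let $\vec\Delta(n)$ be the worst-case value on $n$ points. Two consistent directed paths may meet many times, provided that they do so in opposite orders. Lemma~\ref{lem:overlap}(a) then fails, and so does the square-root bound.

\paragraph{Results.}

\begin{proposition}\label{prop:directed}
For every $n\ge12$, we have $\lfloor (n-3)/9\rfloor\le\vec\Delta(n)\le(n-1)/2$.
\end{proposition}

The proof is in Appendix~\ref{app:directed}.

\paragraph{Limitations.}
Our constants are sharp in terms of $n$ and in terms of $|U|$. In terms of $K$ alone, we only place the worst case between $(1-o(1))\sqrt K$ and $\sqrt{2K}$, and we do not determine the constant in the directed case. The completed extremal systems also use dense graphs, so they give no lower bound for restricted classes such as planar graphs.

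\section{Conclusion}

Treating paths as imperfect demonstrators reduces metric approximation to a question about their aggregate occupancy. Two costs derived from that occupancy show that Bellman's principle alone guarantees optimality within a factor $\sqrt{2n/3}$ in undirected graphs. An explicit construction shows that this factor is asymptotically exact. In directed graphs, the same principle improves on the trivial guarantee by only a constant factor.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Exact realization of path systems.}
The inverse shortest path problem goes back to \citet{burton1992}. \citet{bodwin2019} characterizes the systems that arise as unique shortest paths. \citet{cizma2022} call a graph metrizable if all of its consistent systems can be realized by shortest paths, and the structure of such graphs is studied in~\citep{chudnovsky2023,wang2026theta,recognition2026}. A separate line asks how large the weights must be when a realization exists~\citep{bernstein2024,wangwein2026}. We place no restriction on the size of the weights and do not assume that an exact realization exists.

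\paragraph{Counting with consistency.}
\citet{coppersmith2006} bound the size of distance preservers by observing that two consistent undirected paths branch at no more than two vertices. Lemma~\ref{lem:overlap}(a) uses the same phenomenon in the form of an Euler characteristic, which is what preserves the constant. That this count fails for directed paths is known from work on directed preservers~\citep{bodwin2017}.

\paragraph{Feasible sets in IRL.}
Feasible reward sets are studied in~\citep{ng2000,metelli2021}, and \citet{poiani2024} add constraints from suboptimal experts to those from an optimal one. \citet{kim2026} dispense with the optimal expert. They assume that the declared levels are compatible with a target reward and study how the intersection shrinks. We ask which levels guarantee that the intersection is nonempty. We take their formulation, and our use of mixtures and aggregate occupancy resembles theirs, but our proofs do not invoke their theorems.

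\section{Proof of Proposition~\ref{prop:certificate}}\label{app:certificate}

Let $A$ be the matrix with one row for each pair $(k,Q)$, where $Q$ is a detour for demonstrator $k$, and with entries
\[
A_{(k,Q),e}:=\mathbf 1\{e\in P_k\}-\alpha_k\mathbf 1\{e\in Q\}.
\]
The inequality $w(P_k)\le\alpha_kw(P_k)$ holds automatically because $\alpha_k\ge1$. Hence $\mathcal W(\mathcal D)=\{w>0\mid Aw\le0\}$. By scaling, this set is nonempty exactly when the system $Aw\le0$, $w\ge\mathbf 1$ has a solution.

By Farkas' lemma, the system has no solution exactly when there are $\lambda\ge0$ and $z\ge0$ with $A^\top\lambda=z$ and $\mathbf 1^\top z>0$. Such a $\lambda$ is nonzero, so it can be normalized to a probability distribution on pairs $(k,Q)$. For a probability distribution $\lambda$ we have $A^\top\lambda=f-g$, which gives the stated condition. \qed

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

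We use two observations. First, the number of components of a forest is its number of vertices minus its number of edges. Second,
\begin{equation}\label{eq:notcontained}
\text{no detour is contained in a demonstration.}
\end{equation}
Indeed, if a detour $Q$ for demonstrator $k$ were contained in $P_j$, then~\eqref{eq:consistent} would give $Q=P_j[u_k,v_k]=P_k$.

\paragraph{Part (a).}
Let $P$ and $P'$ be independent demonstrations drawn from the given distribution. The forest $P\cap P'$ has at most one component, so
\[
\sum_vp_v^2-\sum_ef(e)^2=\mathbb E\bigl[|V(P\cap P')|-|E(P\cap P')|\bigr]\le1.
\]
By~\eqref{eq:flow} and~\eqref{eq:h},
\[
\sum_ef(e)h(e)=\frac12\sum_vp_v(2p_v-t_v)-\sum_ef(e)^2\le1-\frac12\sum_vp_vt_v.
\]

\paragraph{Part (b).}
Fix $Q$ and draw a demonstration $P$. Then $\kappa(Q)$ is the expected number of components of the forest $P\cap Q$. For any $x\in V(Q)$, this number is at least $\mathbf 1\{x\in P\}$. Thus $\kappa(Q)\ge p_x$.

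If $u$ and $v$ were in the same component of $P\cap Q$, then $P$ would contain $Q$, contrary to~\eqref{eq:notcontained}. The number of components is therefore at least $\mathbf 1\{u\in P\}+\mathbf 1\{v\in P\}$, and so $\kappa(Q)\ge p_u+p_v$.

Finally, summing~\eqref{eq:h} along $Q$ gives
\[
h(Q)=\kappa(Q)-\frac{p_u+p_v}2\ge\frac{\kappa(Q)}2,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Suppose that all levels equal some $\alpha\ge1$ and that $\mathcal W(\mathcal D)=\emptyset$. We show that $\alpha<\sqrt{2n/3}$. Take a certificate $(k,Q)$ from Proposition~\ref{prop:certificate}, and define $f,p,t,h$ from the distribution of $k$. Set
\[
r(xy):=\frac1{p_x}+\frac1{p_y}\quad\text{if }f(xy)>0,\qquad r(xy):=0\quad\text{otherwise}.
\]

\paragraph{Detours are cheap on average.}
Both $h$ and $r$ are nonnegative. By~\eqref{eq:domination}, Lemma~\ref{lem:overlap}(a) and~\eqref{eq:flow},
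\begin{align}
\alpha\,\mathbb E[h(Q)]&=\sum_eg(e)h(e)\le\sum_ef(e)h(e)\le1,\label{eq:Eh}\\
\alpha\,\mathbb E[r(Q)]&=\sum_eg(e)r(e)\le\sum_ef(e)r(e)=\sum_{v:\,p_v>0}\frac{2p_v-t_v}{p_v}<2n.\label{eq:Er}
\end{align}
The last inequality is strict because some vertex has $p_v\ge t_v>0$.

\paragraph{No detour is cheap under both costs.}
Let $Q$ be a detour of positive probability, with endpoints $u$ and $v$. Each edge $e$ of $Q$ has $f(e)\ge g(e)>0$. Hence each edge of $Q$ lies on a demonstration, and each vertex of $Q$ has positive occupancy. By~\eqref{eq:notcontained}, $Q$ is not a single edge, so it has an interior vertex $x$. Lemma~\ref{lem:overlap}(b) gives
\[
r(Q)\ \ge\ \frac1{p_u}+\frac1{p_v}+\frac2{p_x}\ \ge\ \frac4{p_u+p_v}+\frac2{p_x}\ \ge\ \frac6{\kappa(Q)}.
\]
Since $h(Q)\ge\kappa(Q)/2$, we obtain $h(Q)\,r(Q)\ge3$.

\paragraph{Combining the estimates.}
By the Cauchy--Schwarz inequality, \eqref{eq:Eh} and~\eqref{eq:Er},
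\[
3\le\Bigl(\mathbb E\sqrt{h(Q)\,r(Q)}\Bigr)^2\le\mathbb E[h(Q)]\;\mathbb E[r(Q)]<\frac{2n}{\alpha^2}.
\]
Thus $\alpha<\sqrt{2n/3}$. For $n\ge2$ we have $\sqrt{2n/3}\ge1$, so the feasible set at level $\sqrt{2n/3}$ is nonempty. \qed

\section{Proof of Theorem~\ref{thm:kraft}}\label{app:kraft}

Suppose that $\mathcal W(\mathcal D)=\emptyset$. Take a certificate $(k,Q)$ and define $f,p,t,h$ from the distribution of $k$. Note that $t_v=0$ outside $U$. For $v\in U$, let
\[
\tau_v:=\mathbb E\bigl[\alpha_k\mathbf 1\{v\in\{u_k,v_k\}\}\bigr]\ \ge\ a_vt_v.
\]
A detour with endpoint $v$ uses an edge at $v$. Therefore~\eqref{eq:domination} and~\eqref{eq:flow} give
\begin{equation}\label{eq:tau}
\tau_v\le\sum_{e\ni v}g(e)\le2p_v-t_v.
\end{equation}
By Lemma~\ref{lem:overlap}(b), a detour with endpoints $u,v$ has $h(Q)\ge(p_u+p_v)/2$. Together with~\eqref{eq:domination} and Lemma~\ref{lem:overlap}(a), this yields
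\[
\frac12\sum_{v\in U}\tau_vp_v\le\mathbb E[\alpha_kh(Q)]=\sum_eg(e)h(e)\le1-\frac12\sum_{v\in U}p_vt_v.
\]
Rearranging and applying~\eqref{eq:tau},
\[
1\ \ge\ \frac12\sum_{v\in U}p_v(\tau_v+t_v)\ \ge\ \frac14\sum_{v\in U}(\tau_v+t_v)^2\ \ge\ \frac14\sum_{v\in U}(1+a_v)^2t_v^2.
\]
By the Cauchy--Schwarz inequality,
\[
4=\Bigl(\sum_{v\in U}t_v\Bigr)^2\le\sum_{v\in U}(1+a_v)^2t_v^2\cdot\sum_{v\in U}\frac1{(1+a_v)^2}\le4\sum_{v\in U}\frac1{(1+a_v)^2}.
\]
This contradicts~\eqref{eq:kraft}, which proves the first claim.

If all levels equal $\alpha\ge1$, then~\eqref{eq:kraft} reads $\alpha>\sqrt{|U|}-1$. Taking the infimum over $\alpha$ and using $|U|\le2K$ proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work in the complete graph on the vertex set constructed below.

\paragraph{Difference sets.}
Let $M:=2m^2+1$ and
\[
I:=\{2m,3m,\dots,m^2\},\qquad J:=\{1,\dots,m-1\},
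\]
\[
S:=I\cup J,\qquad T:=\{i-j\mid i\in I,\ j\in J\}.
\]
The $(m-1)^2$ differences $i-j$ are distinct. They lie strictly between $m$ and $m^2$, and none is divisible by $m$. Thus $S$ and $T$ are disjoint subsets of $\{1,\dots,m^2\}$. It follows that
\begin{equation}\label{eq:disjoint}
\{0\},\ S,\ -S,\ T,\ -T\quad\text{are pairwise disjoint in }\mathbb Z_M.
\end{equation}
We call the elements of $\mathbb Z_M$ \emph{classes}.

\paragraph{Blocks.}
For each $(c,i,j)\in\mathbb Z_M\times I\times J$, create a \emph{block} with host class $c$, row class $c-i$ and column class $c-j$. There are $b=M(m-1)^2$ blocks. The column class minus the row class is $i-j\in T$. By~\eqref{eq:disjoint} and the distinctness of the differences, these two classes are different, and their unordered pair determines the block. The host class minus either of them lies in $S$.

Blocks are vertex-disjoint. Each has $q^2$ \emph{crossing vertices} $x_{s,s'}$, for $s,s'\in[q]$, which lie on $q$ rows and $q$ columns. Row $s$ is a path that alternates between $q+1$ new \emph{private vertices} and $x_{s,1},\dots,x_{s,q}$, beginning and ending with a private vertex. Column $s'$ alternates in the same way between $q+1$ new private vertices and $x_{1,s'},\dots,x_{q,s'}$. A block thus has $2q(q+1)$ private vertices and $3q^2+2q$ vertices in all. The edges of the rows and columns are called \emph{block edges}.

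\paragraph{Lines.}
For $a\in\mathbb Z_M$ and $s\in[q]$, take row $s$ of every block with row class $a$ and column $s$ of every block with column class $a$. These paths lie in different blocks. Concatenate them in any order, joining consecutive ones by an edge. The result is a path $L_{a,s}$, which we call a \emph{line of class $a$}. Designate one of its endpoints as its start and the other as its end. The following properties hold by construction.
\begin{enumerate}
\item[(L1)] Each private vertex and each block edge lies on exactly one line. We define the class of a private vertex to be the class of its line.
\item[(L2)] Two distinct lines share at most one vertex. They are disjoint unless their classes differ by an element of $T\cup-T$. In particular, distinct lines of the same class are disjoint.
\end{enumerate}

\paragraph{Demonstrations and detours.}
Consider a crossing vertex $x=x_{s,s'}$ in a block with host class $c$. Let $u^-,u^+$ be its two neighbors on its row, and let $v^-,v^+$ be its two neighbors on its column. For each sign $\sigma\in\{-,+\}$, define
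\[
P_{x,\sigma}:=(u^\sigma,\ L_{c,s},\ v^\sigma),\qquad Q_{x,\sigma}:=(u^\sigma,\ x,\ v^\sigma),
\]
where the \emph{host line} $L_{c,s}$ is traversed from start to end. The private vertices $u^\sigma$ and $v^\sigma$ do not have class $c$, so $P_{x,\sigma}$ is a simple path.

Let $\mathcal P$ consist of all the paths $P_{x,\sigma}$. There are $2bq^2$ of them, and their terminals are exactly the private vertices. This gives the stated values of $n$, $|U|$ and $K$.

\paragraph{Consistency.}
A pair of distinct vertices can occur on a demonstration in three ways.
\begin{enumerate}
\item[(1)] Both vertices are on the host line.
\item[(2)] They are the two endpoints. Then both are private, and their classes differ by an element of $T\cup-T$.
\item[(3)] One is an endpoint $y$, of class $a$, and the other is a vertex $z$ on the host line, whose class $c$ satisfies $c-a\in S$.
\end{enumerate}

We first check that no pair occurs in two different ways, even on different demonstrations. A pair of type (2) lies on no common line, by (L1). For a pair of type (3), the only line through $y$ is disjoint from the host line, by (L2) and~\eqref{eq:disjoint}. So this pair also lies on no common line. Hence neither kind of pair has type (1). If a pair of type (3) consists of two private vertices, their classes differ by an element of $S\cup-S$. By~\eqref{eq:disjoint}, it does not have type (2).

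We next check that, within each type, the pair determines the subpath.

For type (1), property (L2) shows that only one line contains both vertices. The subpath is the corresponding segment of that line.

For type (2), one vertex lies on a row and the other on a column of the same block. This row and column determine $x$. The pair then determines $\sigma$, and hence the demonstration.

For type (3), the roles of $y$ and $z$ cannot be exchanged on another demonstration. That would require $z$ to be private of class $c$ and the line through $y$ to be the host, so that $a-c\in S$. This contradicts $c-a\in S$ and~\eqref{eq:disjoint}. Thus $y$ is an endpoint of every demonstration containing the pair. The block of $y$ determines the host class $c$. The vertex $z$ then determines the host line, because lines of class $c$ are disjoint. Finally, $y$ is attached to the start of this line if $y$ lies on a row, and to its end if $y$ lies on a column. So the subpath from $y$ to $z$ is determined.

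This proves that $\mathcal P$ satisfies~\eqref{eq:consistent}.

\paragraph{Stretch.}
Let $w>0$ give every demonstration stretch at most $\alpha$, and let $B>0$ be the total cost of the block edges. Each block edge is incident to exactly one crossing vertex and lies on exactly one of the two detours there. Hence $\sum_{x,\sigma}w(Q_{x,\sigma})=B$.

Each class is the host class of $(m-1)^2$ blocks, and each line of that class hosts $2q$ demonstrations from each such block. So every line is the host of exactly $D:=2q(m-1)^2$ demonstrations. By (L1),
\[
DB\ \le\ D\sum_{a,s}w(L_{a,s})\ \le\ \sum_{x,\sigma}w(P_{x,\sigma})\ \le\ \alpha\sum_{x,\sigma}w(Q_{x,\sigma})=\alpha B.
\]
Therefore $\Delta(\mathcal P)\ge D$.

\paragraph{Asymptotics.}
Take $q=m$, and let $n_m$ be the resulting number of vertices. Then
\[
n_m=6m^6+O(m^5),\qquad |U|=4m^6+O(m^5),\qquad K=4m^6+O(m^5),\qquad D=2m^3+O(m^2).
\]
For large $n$, choose the largest $m$ with $n_m\le n$, so that $n=6m^6+O(m^5)$. Add $n-n_m$ further vertices and take the completion. This is a consistent path system on $n$ points that contains $\mathcal P$. Thus
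\[
\Delta(n)\ge D=\sqrt{2n/3}-O(n^{1/3}).
\]
The upper bound on $\Delta(n)$ is Theorem~\ref{thm:upper}.

Finally, give every demonstration in $\mathcal P$ the level $D-1$. The feasible set is empty, while the sum in~\eqref{eq:kraft} equals $|U|/D^2=1+O(1/m)$. Hence no constant larger than $1$ can replace the right-hand side of~\eqref{eq:kraft}. \qed

\section{Proof of Proposition~\ref{prop:directed}}\label{app:directed}

\paragraph{Upper bound.}
Give cost $1$ to every arc used by the system and cost $2$ to every other arc. A system path consisting of one arc is then shortest. Suppose that the system path from $u$ to $v$ has more than one arc. By closure under subpaths, the arc $uv$ is unused, so $\dist_w(u,v)\ge2$. The path has cost at most $n-1$, and its stretch is at most $(n-1)/2$.

\paragraph{Lower bound.}
Let $q:=\lfloor(n-3)/9\rfloor\ge1$. For each $\ell\in\mathbb Z_3$, create a group of $3q+1$ vertices
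\[
x^\ell_0,\dots,x^\ell_q,\qquad a^\ell_1,\dots,a^\ell_q,\qquad b^\ell_1,\dots,b^\ell_q,
\]
and two directed lines
\[
A^\ell:=(x^\ell_0,a^\ell_1,x^\ell_1,\dots,a^\ell_q,x^\ell_q),\qquad
B^\ell:=(x^\ell_q,b^\ell_q,x^\ell_{q-1},\dots,b^\ell_1,x^\ell_0).
\]
For each $\ell\in\mathbb Z_3$ and $i\in[q]$, take the demonstrations
\[
(a_i^\ell,\ A^{\ell+1},\ b_i^\ell)\qquad\text{and}\qquad(b_i^\ell,\ B^{\ell+1},\ a_i^\ell),
\]
with respective detours $(a_i^\ell,x_i^\ell,b_i^\ell)$ and $(b_i^\ell,x_{i-1}^\ell,a_i^\ell)$.

To check consistency, first consider an ordered pair inside group $\ell$. It can occur along $A^\ell$, along $B^\ell$, or as the endpoints of a demonstration. The two lines share only the vertices $x_i^\ell$ and visit them in opposite orders, so no ordered pair occurs along both. An ordered pair of endpoints lies on neither line and belongs to a single demonstration.

Now consider an ordered pair consisting of a vertex $y$ in group $\ell$ and a vertex $z$ in group $\ell+1$. Since there are three groups, it can occur only on a demonstration whose endpoints are in group $\ell$. If the pair is $(y,z)$, that demonstration starts at $y$, and if it is $(z,y)$, it ends at $y$. At most one demonstration starts at $y$ and at most one ends there. The family is therefore consistent.

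Each arc of the six lines lies on exactly one detour and on exactly $q$ demonstrations. Let $w>0$ give every demonstration stretch at most $\alpha$, and let $C>0$ be the total cost of these arcs. Summing the stretch inequalities gives $qC\le\alpha C$. Adding vertices until there are $n$ and taking the completion shows that $\vec\Delta(n)\ge q$. \qed

\end{document}
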